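# Mask-Based Constrained Group Testing: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the main theorem of Quint, Scott, Vinodchandran and Worley on identifying $k$ reactive compounds among $n$, when each test is a random union of at most $s_\cup$ intersections of at most $s_\cap$ i.i.d. Bernoulli masks. For bounded $s_\cap,s_\cup$ and mask density $1/(k+1)$, we prove in a few lines, with no concentration inequality, that $O(k^2\log n)$ masks and tests suffice w.h.p. The published theorem puts no bound on $s_\cap$, and we show that in this generality it is false, whatever absolute constants are used. We prove it with the published constants when $k\ge 36s_\cap^2e^{s_\cap}$, and for all $k$ once its bounds on the numbers of masks and tests are multiplied by $36s_\cap^2e^{s_\cap}/k$.

## 1 Introduction

We consider the problem of finding up to $k$ reactive compounds in a solution of $n$ compounds, using tests fixed in advance. A test is a subset of the compounds, and it is positive exactly when it contains a reactive one. The tests are the rows of an $m\times n$ Boolean matrix $A$. Identification is guaranteed when $A$ is a *$k$-union-free matrix* ($k$-UFM), meaning that no column is covered by the bitwise OR of $k$ others. Throughout, $1\le k<n$ and $0<\delta<1$.

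**The Mask-Based Model.** Chemical fractionation cannot produce arbitrary subsets. Quint, Scott, Vinodchandran and Worley [6] therefore start from an $\ell\times n$ Boolean matrix $M$, whose rows are called *masks*. They build each test as a random union of at most $s_\cup$ intersections of at most $s_\cap$ masks. In their analysis and in ours, the entries of $M$ are independent and equal 1 with probability $p\in(0,1)$.

**The Published Theorem.** Define
$$
g(x)=\frac1{s_\cap}\sum_{c=1}^{s_\cap}x^c,\qquad h(x)=1-\frac1{s_\cup}\sum_{u=1}^{s_\cup}(1-x)^u .
$$
For $\epsilon_1,\epsilon_2>0$, put
$$
p_{\min}=h(g(p-\epsilon_1)),\qquad p_{\max}=h(g(p+\epsilon_1)),\qquad L=\ln(3n/\delta).
$$
Call the parameters *admissible* if $p\pm\epsilon_1\in(0,1)$ and $p_{\max}<1/k-\epsilon_2$. The first requirement is implicit in [6], where $p\pm\epsilon_1$ are column densities. Theorem 4.1 of [6], which we call *the published theorem*, asserts that for admissible parameters $A$ is a $k$-UFM with probability at least $1-\delta$ whenever
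$$
\ell\ge\frac{L}{p\epsilon_1^2},\qquad m\ge\frac{L}{\epsilon_2^2\,p_{\max}},\tag{1.1}
$$
and
$$
m\ge\frac{2k\ln n+\ln(3/\delta)}{p_{\min}\bigl(1-k(p_{\max}+\epsilon_2)\bigr)}.\tag{1.2}
$$
The intended consequence is that $O(k^2\log n)$ tests suffice. However, $\epsilon_2$ and $p_{\max}$ are both below $1/k$, so (1.1) requires $m>k^3\ln n$.

**Our Results.** We do not prove the published theorem for all admissible parameters, because it is false. We prove the following.

- For bounded $s_\cap,s_\cup$ and $p=1/(k+1)$, $O(k^2\log n)$ masks and tests suffice (Theorem 4.1). The proof takes one binomial expectation and one union bound.
- For all admissible parameters, the published conclusion holds if both bounds in (1.1) are multiplied by $36s_\cap^2e^{s_\cap}/k$, and (1.2) can then be dropped (Theorem 4.2). If $k\ge50$ and $p\le 1/k$, the factor $50/k$ works for every $s_\cap$. Whenever the factor is at most 1, this gives the published theorem as written.
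- No absolute constant can replace this factor, even if (1.2) is retained. With $s_\cap=k^2$, the success probability can tend to 0 (Theorem 5.1).

The application in [6] calls for small $s_\cap$, since every fractionation degrades the solution. For fixed $s_\cap$, Theorem 4.2 improves both bounds in (1.1) by a factor of order $k$.

Section 2 reviews earlier work, and Section 3 recalls the algorithms. Section 4 proves the guarantees, Section 5 gives the counterexample, and Section 6 concludes.

## 2 Background and Related Work

Union-free matrices in the above sense are usually called disjunct matrices, and they go back to Kautz and Singleton [5]. The classical random construction with $O(k^2\log n)$ rows is described by Du and Hwang [2]. One bounds from below the probability that a test contains a given item and avoids $k$ others, and then takes a union bound. Cheraghchi et al. [1] and Spang and Wootters [8] use this scheme for tests constrained by a graph. We use it as well, and average over the masks with the standard binomial moment generating function.

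The only earlier argument we know for the mask-based model is that of [6]. It applies Chernoff bounds to the column weights of both $M$ and $A$, and takes three union bounds. Its last step treats a column of $A$ as independent of $k$ other columns. This is not valid, because all entries of a row are computed from the same randomly chosen formula. For example, zeros in $k$ columns are evidence of a long intersection, which makes another zero more likely. We use independence of the rows given $M$, and never estimate the column weights of $A$.

Our counterexample uses a weak form of Bassalygo's lower bound, reported by D'yachkov and Rykov [3] and improved by Shangguan and Ge [7]. We include its standard proof. The one result we quote without proof is Hoeffding's inequality [4]: if $Y\sim\mathrm{Bin}(\ell,p)$ and $\epsilon>0$, then $\Pr(Y\ge(p+\epsilon)\ell)\le e^{-2\epsilon^2\ell}$. It is used only in Theorem 4.2.

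## 3 Generation and Recovery Algorithms

Both algorithms are those of [6].

**Algorithm 1 (generation).** To make a *term*, choose $c$ uniformly from $\{1,\dots,s_\cap\}$, draw $c$ masks uniformly with replacement, and take their AND. To make a row, choose $u$ uniformly from $\{1,\dots,s_\cup\}$ and take the OR of $u$ independently made terms. Make the $m$ rows of $A$ independently from the same $M$.

**Algorithm 2 (recovery).** Declare a compound reactive if it occurs in no negative test.

If $A$ is a $k$-UFM and at most $k$ compounds are reactive, then every other compound occurs in a negative test, so Algorithm 2 is correct. It therefore suffices to analyze Algorithm 1.

## 4 Theoretical Analysis

We track a single random variable, the number of masks that already distinguish one column from $k$ others.

**Definition 1.** A *pair* $(i,S)$ consists of a column index $i$ and a set $S$ of $k$ other column indices. A vector *separates* the pair if it is 1 at $i$ and 0 throughout $S$. We write $X_{i,S}$ for the number of masks that separate $(i,S)$.

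Thus $A$ is a $k$-UFM exactly when each pair is separated by some row. There are at most $n^{k+1}$ pairs, and
$$
X_{i,S}\sim\mathrm{Bin}(\ell,\theta),\qquad\text{where }\theta=p(1-p)^k .
$$

**Lemma 4.1.** *Let $\lambda>0$, and let $\mathcal G$ be a set of mask matrices. Suppose that, given any $M\in\mathcal G$, a row of $A$ separates each pair $(i,S)$ with probability at least $\lambda X_{i,S}/\ell$. Then*
$$
\Pr(M\in\mathcal G\text{ and }A\text{ is not a }k\text{-UFM})\le n^{k+1}\exp\left(-\frac{\theta}{1/\ell+1/(\lambda m)}\right).
$$

**Proof.** Put $t=\lambda m/\ell$. Given $M\in\mathcal G$, the rows are independent, so the probability that none separates $(i,S)$ is at most $e^{-tX_{i,S}}$. Since $1-e^{-t}\ge t/(1+t)$,
$$
\mathbb E\,e^{-tX_{i,S}}=\bigl(1-\theta(1-e^{-t})\bigr)^{\ell}\le\exp\left(-\frac{\theta\ell t}{1+t}\right).
$$
Sum over the pairs. ∎

**Theorem 4.1.** *Let $\Lambda=(k+1)\ln n+\ln(1/\delta)$. For any $p\in(0,1)$ and any $s_\cap,s_\cup$, the matrix $A$ is a $k$-UFM with probability at least $1-\delta$ if*
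$$
\ell\ge 2\Lambda/\theta\qquad\text{and}\qquad m\ge 2s_\cap s_\cup\Lambda/\theta .
$$

For $p=1/(k+1)$ we have $1/\theta\le e(k+1)$. With bounded $s_\cap,s_\cup$ and $\delta=n^{-k}$, this gives $O(k^2\log n)$ masks and tests.

**Proof.** With probability $1/(s_\cap s_\cup)$, Algorithm 1 chooses $u=c=1$, and the row is then a uniformly random mask. So Lemma 4.1 applies to the set of all mask matrices with $\lambda=1/(s_\cap s_\cup)$. It bounds the failure probability by $n^{k+1}e^{-\Lambda}=\delta$. ∎

The same choice of $\lambda$ proves the published theorem whenever
$$
(k+1)\bigl(p\epsilon_1^2+s_\cap s_\cup\epsilon_2^2\,p_{\max}\bigr)\le\theta,\tag{4.1}
$$
since (1.1) then bounds the failure probability by $n^{k+1}e^{-(k+1)L}\le\delta$. For any given $k,p,s_\cap,s_\cup$, inequality (4.1) holds once $\epsilon_1$ and $\epsilon_2$ are small enough.

To cover all admissible $\epsilon_1,\epsilon_2$, uniformly in $s_\cup$, we also count rows in which a separating mask is accompanied by terms that vanish on the pair.

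**Theorem 4.2.** *Let the parameters be admissible, and let $K=36s_\cap^2e^{s_\cap}/k$. Then $A$ is a $k$-UFM with probability at least $1-\delta$ if*
$$
\ell\ge\frac{KL}{p\epsilon_1^2}\qquad\text{and}\qquad m\ge\frac{KL}{\epsilon_2^2\,p_{\max}} .
$$
*If $k\ge50$ and $p\le1/k$, the same holds with $K=50/k$.*

In particular, if $s_\cap$ is bounded and $\epsilon_2,p_{\max}=\Theta(1/k)$, then $O(k^2\log(n/\delta))$ tests suffice, given the stated number of masks.

**Proof.** Write $s=s_\cup$ and $G=g(p+\epsilon_1)$. On $[0,1]$, the function $h$ is concave and satisfies $x\le h(x)\le sx$. Hence
$$
G\le p_{\max}\le sG,\qquad kG<1,\qquad h(kG)\le kp_{\max}<1-k\epsilon_2 .
$$
At the end we check that both values of $K$ satisfy
$$
K\ge p\qquad\text{and}\qquad (k+1)\left(p\epsilon_1^2+\frac{8s_\cap G(1-G)}{k^2}\right)\le K\theta.\tag{4.2}
$$

Let $\mathcal G$ be the set of mask matrices in which every column has at most $(p+\epsilon_1)\ell$ ones. Since $\ell\ge L/\epsilon_1^2$, Hoeffding's inequality gives $\Pr(M\notin\mathcal G)\le ne^{-2L}\le\delta/3$.

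Fix $M\in\mathcal G$ and a pair $(i,S)$. A term is 1 in a given column with probability at most $G$. As $k+1\le 2k$, it vanishes on $S\cup\{i\}$ with probability at least $a=\max\{0,1-2kG\}$.

A row with $u$ terms separates $(i,S)$ if one term is a single separating mask and the others vanish on $S\cup\{i\}$. The $u$ choices of that term give disjoint events. So, with $0^0=1$, a row separates the pair with probability at least
$$
\frac{X_{i,S}}{\ell s_\cap s}\sum_{u=1}^s ua^{u-1}\ \ge\ \frac{X_{i,S}}{2\ell s_\cap s}\left(\sum_{u=1}^s a^{u-1}\right)^2 .
$$
The inequality follows by expanding the square and using $a^{u-1}a^{v-1}\le a^{\max(u,v)-1}$. Since $1-2kG\le a\le1-kG$,
$$
\sum_{u=1}^s a^{u-1}=\frac{1-a^s}{1-a}\ge\frac{1-(1-kG)^s}{2kG}=\frac{s\,(1-h(kG))}{2(1-kG)}\ge\frac{sk\epsilon_2}{2\sqrt{1-G}} .
$$
Lemma 4.1 therefore applies with $\lambda=sk^2\epsilon_2^2/(8s_\cap(1-G))$. By $p_{\max}\le sG$ and (4.2),
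$$
\frac1\ell+\frac1{\lambda m}\le\frac1{KL}\left(p\epsilon_1^2+\frac{8s_\cap G(1-G)}{k^2}\right)\le\frac{\theta}{(k+1)L}.
$$
The total failure probability is at most $\delta/3+n^{k+1}e^{-(k+1)L}\le\delta$.

*Checking (4.2) for $K=36s_\cap^2e^{s_\cap}/k$.* From $g(p)\le G<1/k$ we get $p<s_\cap/k\le K$ and $p^{s_\cap}<1/k$. Hence
$$
\frac{(k-1)p}{1-p}\le \frac{kp(1-p^{s_\cap})}{1-p}=ks_\cap\, g(p)<s_\cap .
$$
As $1-p\ge e^{-p/(1-p)}$, it follows that $\theta\ge p(1-p)e^{-s_\cap}$. Also, $\epsilon_1<\min\{p,1-p\}$ gives $\epsilon_1^2\le2p^2(1-p)$ and $G\le2p$, while $1-G\le1-p^{s_\cap}\le s_\cap(1-p)$. So the left side of the second inequality in (4.2) is at most
$$
2k\,p(1-p)\,\frac{2s_\cap^2+16s_\cap^2}{k^2}\le K\theta .
$$

*Checking (4.2) for $K=50/k$.* Here $\epsilon_1<p\le1/k\le K$ and $s_\cap G\le 2p/(1-2p)\le 2p/0.96$. The left side is thus at most $1.02\cdot17.7\,p/k<18.1\,p/k$. Since $(1-p)^k\ge(1-1/k)^k\ge0.98^{50}>0.364$, the right side exceeds $18.2\,p/k$. ∎

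## 5 A Counterexample

When $s_\cap$ is large, most intersections are empty. The matrix $A$ can then satisfy (1.1) and (1.2) and still have too few nonzero rows to be a $k$-UFM.

**Lemma 5.1** (Bassalygo, weak form). *A $k$-UFM with $n>k$ columns has at least $\min\{n,k^2/2\}$ nonzero rows.*

**Proof.** We use induction on $k$, the bound being trivial for $k=0$. If each column has a row in which it holds the only 1, there are at least $n$ nonzero rows.

Otherwise some column shares each of its ones with another column. It has at least $k+1$ ones, or else $k$ other columns would cover it. Delete this column and the rows in which it is 1. What remains is a $(k-1)$-UFM with $n-1$ columns. So the original number of nonzero rows is at least
$$
k+1+\min\{n-1,(k-1)^2/2\}\ge\min\{n,k^2/2\}.\qquad∎
$$

**Theorem 5.1.** *Fix $C\ge1$. For every $k\ge12$ there are admissible parameters with $n=s_\cap=k^2$, $s_\cup=1$, $p=3/4$ and $\delta=1/2$, and with $\ell$ and $m$ at least $C$ times the bounds in (1.1) and (1.2), such that $A$ is a $k$-UFM with probability $O(C\ln^2k/k)$.*

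The published theorem would make this probability at least $1/2$. Since $C$ is arbitrary, restoring the factors of 3 from the Chernoff bounds in [6] does not help.

**Proof.** Since $s_\cup=1$, we have $h(x)=x$. Also $g(3/4)<3/k^2\le1/(4k)$ and $g(1)=1$. By continuity we can choose $\epsilon_1\in(0,1/4)$ with $p_{\max}=1/(4k)$. Take $\epsilon_2=1/(4k)$. These parameters are admissible, and $p_{\min}\ge g(1/2)\ge1/(2k^2)$.

The two lower bounds on $m$ are at most $64k^3\ln(6k^2)$ and $4k^2(4k\ln k+\ln6)$. So we may take $m=O(Ck^3\ln k)$. Take any integer $\ell\ge\max\{k^3,\,CL/(p\epsilon_1^2)\}$.

Let $d=\lceil14\ln k\rceil$, so that $(3/4)^d\le k^{-4}$. Each row is an AND of $c$ drawn masks, and it can be nonzero only if one of the following occurs:

1. $c\le d$;
2. the first $d$ draws repeat a mask index;
3. the first $d$ draws are distinct, and those masks have a common 1.

The draws are independent of $M$, so a row is nonzero with probability at most
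$$
\frac d{s_\cap}+\frac{d^2}{\ell}+n\left(\frac34\right)^d=O\left(\frac{\ln k}{k^2}\right).
$$
The expected number of nonzero rows is therefore $O(Ck\ln^2k)$. By Lemma 5.1, a $k$-UFM needs at least $k^2/2$ of them. Markov's inequality completes the proof. ∎

## 6 Conclusions

For bounded $s_\cap,s_\cup$ and $p=1/(k+1)$, the $O(k^2\log n)$ guarantee follows by counting the masks that already separate a pair. The same count proves the theorem of [6] for all admissible parameters, after its bounds are multiplied by $36s_\cap^2e^{s_\cap}/k$. The counterexample shows that no absolute constant can replace this factor.

We have not optimized the dependence on $s_\cap$. We also have not determined exactly when the published constants suffice outside the cases covered by (4.1) and Theorem 4.2. Extending the argument to the permutation-based masks of [6] would require handling the dependence between masks cut from the same permutation.
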